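# Limits of U-match compression in degree one: dense cocycles, spanning trees, and a threshold in the Erdős–Rényi filtration

Claude

*Autonomous unpublished manuscript*

**Abstract.** U-match factorization saves memory by storing only the pivot block of a row operation matrix. The evidence that this block is sparse has been experimental. We ask whether it is sparse on random input and, if not, whether another choice of factorization would be. We answer both questions for the boundary matrix from triangles to edges, over any field.

The Erdős–Rényi clique filtration on $n$ vertices, stopped at $p=\sqrt{\lambda/n}$, has a sharp threshold at $\lambda=2$. For $\lambda\le2$, the standard row algorithm stores $o(n^3)$ entries with high probability. For $\lambda>2$, with high probability *every* U-match decomposition has $\Omega(n^{3/2})$ pivot cocycles with $\Omega(n^{3/2})$ nonzero entries each.

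For a proper decomposition of a complete clique filtration, the number of discarded entries is exactly the Wiener index of the minimum spanning tree. In the Erdős–Rényi model, compression therefore removes a vanishing fraction of the row operation matrix. For uniform points in a $d$-dimensional cube or flat torus, it shrinks the standard matrix by a factor of at least $n^{1/d-o(1)}$.

**Key words** persistent cohomology, U-match, fill-in, random clique complex, phase transition

## 1 Introduction

Persistent cohomology is usually computed without storing a boundary matrix, since its rows can be generated on demand. What must be stored is a record of the row operations. Hang, Giusti, Ziegelmeier and Henselman-Petrusek [HGZH] showed that one block of this record determines an entire factorization. In their experiments the block was smaller than the whole record by a factor of about nine to several thousand.

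These measurements raise two questions.

1. *Does the saving persist on large inputs?* The smallest savings occurred for Erdős–Rényi data, on at most 150 vertices.
2. *If it does not, is the algorithm at fault?* A matrix has many U-match decompositions, and [HGZH, Appendix C] gives heuristics for finding sparse ones.

### 1.1 Compression reviewed

A *U-match decomposition* of $D$ is an identity $\mathcal RM=D\mathcal C$, where $\mathcal R,\mathcal C$ are upper unitriangular and $M$ has at most one nonzero entry in each row and column. The matrix $M$ depends only on $D$. Let $\rho$ index its nonzero rows, which are called *matched*.

In a *proper* decomposition, the columns of $\mathcal R^{-1}$ outside $\rho$ are unit vectors. We use no other consequence of properness. The compression scheme keeps the *pivot block* $(\mathcal R^{-1})_{\rho\rho}$, which contains all nonzero entries of the matched rows, and discards the other rows.

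The *standard* decomposition is the proper one returned by [HGZH, Algorithm 1], a form of the cohomology algorithm [dSMV]. It processes rows from bottom to top. While the current row has the same leading column as a processed row, it subtracts a multiple of that row.

### 1.2 A threshold

Give distinct weights $w(e)$ to the edges of the complete graph on $n$ vertices. Let $X_p$ be the 2-skeleton of the clique complex of the edges of weight at most $p$. Let $D_p$ be its boundary matrix from triangles to edges. Rows and columns are ordered by entry time, with ties between triangles broken arbitrarily. In the *Erdős–Rényi filtration* the weights are independent and uniform on $[0,1]$.

At $p=\sqrt{\lambda/n}$ there are $\Theta(n^{3/2})$ edges, so a dense row operation matrix has order $n^3$ entries.

**Theorem 1 (Threshold).** *Consider the Erdős–Rényi filtration. Fix $\lambda>0$ and put $p=\sqrt{\lambda/n}$.*

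1. *If $\lambda\le2$, then over any fixed field the standard pivot block of $D_p$ has $o(n^3)$ nonzero entries with high probability.*
2. *If $\lambda>2$, there is $c>0$ such that the following holds with high probability. For every $p'\ge p$, every field, and every U-match decomposition of $D_{p'}$, at least $cn^{3/2}$ matched rows of $\mathcal R^{-1}$ have at least $cn^{3/2}$ nonzero entries each. In particular, every proper pivot block has at least $c^2n^3$ nonzero entries.*

### 1.3 What compression saves

The *Wiener index* of a tree is the sum, over all pairs of vertices, of the number of edges on the path between them.

**Theorem 2 (Complete filtrations).** *Fix a field, and let $D$ be the boundary matrix of the complete clique filtration.*

1. *In every proper decomposition, the number of nonzero entries of $\mathcal R^{-1}$ outside the pivot block equals the Wiener index of the minimum spanning tree.*
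2. *In the Erdős–Rényi filtration, the standard pivot block has $\Theta(n^3)$ nonzero entries in expectation. Uniformly over proper decompositions, the discarded fraction of the nonzero entries of $\mathcal R^{-1}$ is $O(n^{-2/3})$ in probability.*
3. *Let the weights be the distances between $n$ independent uniform points in the unit cube or flat torus of fixed dimension $d$. With high probability the standard pivot block has $O(n^2\log^2n)$ nonzero entries, and $\Omega(n^2(n/\log n)^{1/d})$ entries are discarded.*

## 2 Contributions

The main contribution is Theorem 1, and in particular a lower bound that holds for all decompositions at once. Past the threshold, no sparsification can bring the pivot block below order $n^3$. This is the order of the number of nonzero entries in the complete boundary matrix, which lazy methods were designed not to store.

The proof follows the cocycles that vanish on an early stage of the filtration. Two local procedures estimate where such cocycles must vanish, one from below and one from above. For $\lambda\le2$ the estimates agree, and most entries of $\mathcal R^{-1}$ are decided locally. For $\lambda>2$ they disagree during a window of time, and a dimension count produces many cocycles that no local procedure finds. The main work is to prove that these cocycles occupy a constant fraction of all edges.

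## 3 Organization

We review earlier work in §4 and fix notation in §5. In §6 we interpret the rows of $\mathcal R^{-1}$, and in §7 we describe the local structure of the random complex. The two halves of Theorem 1 are proved in §8 and §9, and Theorem 2 in §10. We compare with published measurements in §11 and conclude in §12. Appendix A proves the combinatorial estimate used in §9.

## 4 Related literature

The closest work is that of Giunti, Houry, Kerber and Söls [GHKS]. Over $\mathbb F_2$, they bound the expected size of the column-reduced boundary matrix by $O(n^3\log n)$ for Erdős–Rényi filtrations and by $O(n^2\log^2n)$ for Vietoris–Rips filtrations. Our upper bounds in §10 use their division into apparent pairs and a few critical rows. Worst-case bounds for coboundary reduction appear in [BHV, GW], and sparsifying variants of reduction in [BBG+]. These works analyze particular algorithms. We know of no earlier lower bound for random filtrations, beyond the rank, that covers every choice of decomposition.

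Local limits of random complexes were used in [LP, Ka], and collapsing was analyzed by branching processes in [ALLM]. Mészáros [Me] and Hino and Kanazawa [HK2] determine limiting persistent Betti numbers for the Linial–Meshulam and flag complex processes, among others. Their results concern ranks, whereas ours concern the supports of bases.

Several ideas come from coding theory and random linear equations. Stopping sets are from [DPT+]. The recursion and potential in §7 are those of the Maxwell construction [MMU]. Solutions on the core of a random XORSAT instance are known to be far apart, up to small local changes [AM, IKKM]. A memory transition for Gaussian elimination on such instances was described in [BLRZ].

The XORSAT proofs use the independence of the equations, which fails for triangles in a graph. Their conclusion also fails here, since the coboundary of a vertex has only $O(\sqrt n)$ entries. We separate heavy from light vertices, as in [KKL], and prune long unbranched paths, as in [BLS].

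## 5 Notation and conventions

Put $N=n^{3/2}$, and write *whp* for "with probability tending to one." An edge is *older* than another if its weight is smaller. The *degree* of an edge in a complex is the number of triangles containing it. Balls and distances refer to the incidence graph of edges and triangles.

We write $Z^1(X_t,X_s)$ for the space of cocycles on $X_t$ that vanish on $X_s$. We regard row $e$ of $\mathcal R^{-1}$ as a cochain $\varphi_e$.

## 6 Rows of the row operation matrix

In any U-match decomposition, $e$ is the oldest edge in the support of $\varphi_e$. Since $\mathcal R^{-1}D=M\mathcal C^{-1}$, the coboundary of $\varphi_e$ is zero if $e$ is unmatched. Otherwise its first nonzero entry is at the triangle matched to $e$.

**Lemma 3 (Rows give relative cocycle bases).** *Take any decomposition of $D_{p'}$, and let $s\le t\le p'$. The rows $\varphi_e$ such that $s<w(e)\le t$ and $e$ is not matched to a triangle of $X_t$ restrict to a basis of $Z^1(X_t,X_s)$.*

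*Proof.* The rows with $s<w(e)\le t$ restrict to a basis of the cochains on $X_t$ that vanish on $X_s$. Their nonzero coboundaries on $X_t$ have distinct first entries, so they are independent. ∎

For a triangle $\tau$, let $X_\tau$ consist of the edges present at its entry time and the triangles that precede it. Call an edge *critical* if it is not the youngest edge of any triangle.

**Lemma 4 (Standard rows).** *In the standard decomposition, $\varphi_e$ is a unit vector unless $e$ is critical. If $e$ is matched to $\tau$, then $\varphi_e$ is a cocycle on $X_\tau$ and is supported there. It vanishes on every edge $g\ne e$ that is the oldest edge of a nonzero cocycle on $X_\tau$.*

*Proof.* If $e$ is not critical, the first triangle containing $e$ contains no younger edge. No lower row has an entry in that column, so row $e$ is never modified.

Each row operation moves the leading entry to the right. By induction, $\varphi_e$ is supported on $e$ and on edges matched to triangles before $\tau$. By $\mathcal RM=D\mathcal C$, each such edge $g\neq e$ is the youngest edge of a boundary in $X_\tau$. That boundary pairs nontrivially with any cochain whose oldest edge is $g$, so no such cochain is a cocycle. ∎

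## 7 Local structure

In §§7–9 the filtration is Erdős–Rényi and $p=\sqrt{\lambda/n}$. Let $m$ be the number of edges of $X_p$. Whp $m\sim\sqrt\lambda N/2$, and there are $(1+o(1))\lambda m/3$ triangles.

### 7.1 The limiting tree

Let $\mathbb T_\lambda$ be the following random tree of edges and triangles, rooted at an edge. Each edge has a Poisson$(\lambda)$ number of child triangles, and each triangle has two child edges. Edges carry independent uniform weights in $[0,1]$.

**Lemma 5 (Local limit; cf. [Ka]).** *Divide the weights in $X_p$ by $p$. For any property determined by a weighted ball of fixed radius, the fraction of edges with that property converges in probability to its probability at the root of $\mathbb T_\lambda$. The same holds for triangles, with an independent copy of $\mathbb T_\lambda$ attached at each side.*

*Proof.* Explore the ball, exposing all edges at a vertex when it is first reached. Each reached vertex has $(1+o(1))np$ neighbors. When $v$ is reached through a triangle $abv$, the edges $av$ and $bv$ therefore acquire asymptotically independent Poisson$(\lambda)$ numbers of further triangles. The expected number of unreached vertices adjacent to three reached vertices is $O(np^3)=o(1)$, so whp no cycle appears. Exploring from two independent roots gives the second moment. ∎

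### 7.2 Propagation and peeling

Fix $\theta\in(0,1)$. Call an edge *pinned* if it lies in $X_{\theta p}$ or, in the tree, if its weight is at most $\theta$. Consider two procedures.

- *Propagation.* Let $P_0$ be the set of pinned edges. Form $P_{i+1}$ by adding the third edge of each triangle with two edges in $P_i$. Every element of $Z^1(X_p,X_{\theta p})$ vanishes on $P_i$.
- *Peeling.* Let $K_0=X_p$. Form $K_{i+1}$ by deleting each unpinned edge of degree at most one in $K_i$, together with its triangle if it has one.

On the tree, consider the rule that an edge is marked if and only if it is pinned or has a child triangle with both children marked. The edges marked in the least solution are *forced*, and those marked in the greatest solution are *held*. The probabilities of these events are the least and greatest fixed points $q^-\le q^+$ in $[0,1]$ of
$$F(q)=1-(1-\theta)\mathrm e^{-\lambda q^2}.$$
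We have
$$F(q)-q=\mathrm e^{-\lambda q^2}\bigl(\theta-\psi_\lambda(q)\bigr),\qquad \psi_\lambda(q)=1-(1-q)\mathrm e^{\lambda q^2},$$
$$\psi_\lambda'(q)=\mathrm e^{\lambda q^2}\bigl(1-2\lambda q(1-q)\bigr).$$
Thus $\psi_\lambda$ is increasing on $[0,1]$ exactly when $\lambda\le2$. This is the source of the threshold. Put
$$\kappa=\int_{q^-}^{q^+}2\lambda q\,\mathrm e^{-\lambda q^2}\bigl(\psi_\lambda(q)-\theta\bigr)\,dq .$$

**Lemma 6 (Rank on the core).** *Let $\delta>0$. For each sufficiently large fixed $i$, the following hold whp.*

1. *Over every field, the restriction of $Z^1(X_p,X_{\theta p})$ to the edges of $K_i$ has rank at least $(\kappa-\delta)m$.*
2. *If $q^-=q^+$, at most $\delta m$ edges of $K_i$ lie outside $P_i$.*

*Proof.* We divide all counts by $m$, apply Lemma 5, and then let $i\to\infty$. Define
$$\Phi(q)=(1-\theta)\mathrm e^{-\lambda q^2}+\lambda q^2-\tfrac23\lambda q^3-\tfrac13\lambda .$$
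Then $\Phi'(q)=2\lambda q(F(q)-q)$, so $\kappa=\Phi(q^-)-\Phi(q^+)$.

The dimension of $Z^1(X_p,X_{\theta p})$ is at least the number of edges outside $P_i$ minus the number of triangles with an edge outside $P_i$. In the limit, propagation reaches all sides of a triangle exactly when at least two sides are forced in their own subtrees. With $q=q^-$, the bound tends to
$$(1-q)-\tfrac\lambda3(1-3q^2+2q^3)=\Phi(q^-).$$

Each peeled triangle has an edge that lies in no other triangle present at that round. The peeled triangles therefore impose independent conditions on the peeled edges. So the kernel of the restriction has dimension equal to the number of peeled edges minus the number of peeled triangles.

In the limit, a triangle survives exactly when its three sides are held. An unpinned root survives exactly when at least two of its triangles have both children held. With $q=q^+$, the dimension of the kernel tends to
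$$(1-q)(1+\lambda q^2)-\tfrac\lambda3(1-q^3)=\Phi(q^+).$$
This proves the first claim. For the second, a surviving root is held, and if $q^-=q^+$ it is then almost surely forced. ∎

## 8 Below the threshold

Call an edge $f$ of a complex *$r$-settled* if it has an expression $f=\partial c+\sum_g a_g\,g$ with two properties. The chain $c$ and the edges $g$ lie within distance $r$ of $f$. Each $g$ is the oldest edge of a cocycle supported within distance $r$ of $f$. Being $r$-settled depends only on the ball of radius $r+2$.

**Lemma 7.** *If $\lambda<2$, the root of $\mathbb T_\lambda$ is almost surely $r$-settled for some $r$.*

*Proof.* Let $\ell(e)$ be the infimum of the values $\theta$ at which $e$ is forced. Then
$$\ell(e)=\min\Bigl(w(e),\ \min_{\tau}\max\bigl(\ell(e'),\ell(e'')\bigr)\Bigr),\tag{1}$$
where $\tau$ ranges over child triangles, with children $e',e''$. The fixed point of $F$ is unique for every $\theta$, so $Q=\psi_\lambda^{-1}(\ell(e))$ is uniform on $[0,1]$. The terms of (1) are independent and atomless, hence almost surely distinct.

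Build a subtree from the root. If the minimum at $e$ is $w(e)$, make $e$ a leaf. Otherwise continue to both children of the minimizing triangle. Let $Z_k$ count the edges in generation $k$, and write $\mathbb E[Z_k;Q\in dq]=z_k(q)\,dq$. The Mecke formula for the Poisson process of child triangles gives $z_0=1$ and
$$z_{k+1}(q)=2\lambda(1-q)\Bigl(q\,z_k(q)+\int_0^qz_k\Bigr).$$
Here $1-q$ is the probability that all other terms of (1) are larger. By induction, $z_k(q)\le(\lambda/2+2\lambda/\beta)^k\mathrm e^{\beta q}$ for every $\beta>0$. Taking $\beta$ large shows that the subtree is almost surely finite. Its triangles express the root, modulo boundaries, as a combination of its leaves.

It remains to find a finite cocycle whose oldest edge is a given leaf $g$. Suppose an edge $h$ is not held at $\theta$. Then it is unpinned, and each of its child triangles has a child that is not held. This recursion terminates, because $h$ is already unmarked after finitely many iterations of the rule. So there is a finite set of unpinned edges in the subtree of $h$, containing $h$, that meets each triangle of that subtree in zero or two edges. Almost surely forced and held coincide at all rational $\theta$. Hence, whenever $\ell(h)>w(g)$, such a set exists with all its edges younger than $g$.

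Along the path from the root to $g$, the value $\ell$ does not increase, and it ends at $w(g)$. So $g$ is the oldest edge of the path. Each child triangle of a path edge that the path does not use has a child $h$ with $\ell(h)>w(g)$. Adjoin to the path a finite set as above for one such $h$ in each of these triangles. The union meets every triangle in zero or two edges. In a tree, signs can be chosen to make it a cocycle. ∎

*Proof of Theorem 1(1).* Choose a triangle $\tau$ and an edge $f$ of $X_p$ independently and uniformly. There are $O(n^3)$ such pairs whp. It suffices to show that, with probability tending to zero, $\tau$ is matched to an edge $e$ with $\varphi_e(f)\ne0$.

Fix $r$. By Lemma 4, this event implies that $f\in X_\tau$, and that either $f$ is not $r$-settled in $X_\tau$ or $e$ is within distance $r$ of $f$. The second alternative has probability $o(1)$, because ball sizes are tight and each edge is matched to at most one triangle.

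Write the entry time of $\tau$ as $up$. Whp the youngest edge of $\tau$ is far from $f$, so $X_\tau$ and $X_{up}$ agree near $f$. By Lemma 5, $u$ is asymptotically independent of the ball around $f$, with density $3u^2$. The probability of the first alternative therefore tends to
$$\int_0^1 3u^3\,\mathbb P\bigl(\text{the root of }\mathbb T_{\lambda u^2}\text{ is not }r\text{-settled}\bigr)\,du .$$
Since $\lambda u^2<2$ for $u<1$, this tends to zero as $r\to\infty$, by Lemma 7. ∎

## 9 Above the threshold

### 9.1 A window of disagreement

We first find a set of pins for which propagation and peeling disagree at one time and agree slightly later.

**Lemma 8.** *Given $\lambda>2$, there are $2<\lambda_0<\lambda_1\le\lambda$ and $\theta_0,\theta_1\in(0,1)$ with $\theta_0\sqrt{\lambda_0}=\theta_1\sqrt{\lambda_1}$ such that:*

1. *$\kappa>0$ and $F'(q^+)<1$ at $(\lambda_0,\theta_0)$;*
2. *$q^-=q^+$ at $(\lambda_1,\theta_1)$.*

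*Proof.* For $\mu>2$, the function $\psi_\mu$ has a local maximum $\overline\theta(\mu)$ at $a_-$ and a local minimum $\underline\theta(\mu)$ at $a_+$, where $a_\pm=\frac12(1\pm\sqrt{1-2/\mu})$. As $\mu\downarrow2$, both values tend to $\theta_*=1-\sqrt{\mathrm e}/2\in(0,\frac12)$. Since $\overline\theta{}'=-a_-^2(1-\overline\theta)$,
$$\frac{d}{d\mu}\bigl(\sqrt\mu\,\overline\theta(\mu)\bigr)\longrightarrow\frac{2\theta_*-1}{2\sqrt2}<0 .$$
Choose $\lambda_1\in(2,\lambda]$ so close to $2$ that $0<\sqrt{\lambda_1}\,\overline\theta(\lambda_1)<\sqrt2\,\theta_*$. Then choose $\lambda_0\in(2,\lambda_1)$ with $\sqrt{\lambda_0}\,\underline\theta(\lambda_0)>\sqrt{\lambda_1}\,\overline\theta(\lambda_1)$. Finally take $\theta_0$ slightly above $\underline\theta(\lambda_0)$.

Then $\theta_1>\overline\theta(\lambda_1)$, which gives the second claim. At $(\lambda_0,\theta_0)$ we have $q^+>a_+$, so $F'(q^+)=2\lambda_0q^+(1-q^+)<1$. As $\theta_0\downarrow\underline\theta(\lambda_0)$, the integral $\kappa$ tends to an integral over a nondegenerate interval whose integrand is positive in the interior. ∎

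### 9.2 Pruning

An unpinned edge of a complex is *thin* if its degree is two. Given $L$, an unpinned edge is *weak* if its degree is at most one, or if it lies on a non-backtracking walk in the incidence graph with $L$ edges of the complex, all thin.

Given $\Delta$, form $Y_0$ from $X_p$ by deleting all triangles that contain an edge of degree greater than $\Delta$. Form $Y_{i+1}$ by deleting the weak edges of $Y_i$ and the triangles containing them. By induction, $Y_i\subseteq K_i$.

**Lemma 9 (Pruning loses little).** *Suppose $F'(q^+)<1$, and let $\delta>0$. There are $\Delta,L$ such that, for each sufficiently large fixed $i$, whp at most $\delta m$ edges of $K_i$ lie outside $Y_{2i}$.*

*Proof.* Take $x<q^+$ so close to $q^+$ that $F(x)>x$ and $F'(x)<1$. Put $\zeta=(F(x)-x)/2$ and $h=\lceil1/\zeta\rceil$. Choose $\Delta$ with $\mathbb P(\mathrm{Poisson}(\lambda)\ge\Delta)\le\zeta$, and put $L=2h+2$.

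For $0\le j\le h$, define *$j$-good* edges of $\mathbb T_\lambda$ by the greatest solution of the following rule. An edge is $j$-good if it has fewer than $\Delta$ child triangles and one of the following holds:

- (a) it is pinned;
- (b) two of its child triangles have both children $h$-good;
- (c) $j\ge1$, and one of its child triangles has both children $(j-1)$-good.

Iterate the rule, starting with all edges good. At every stage, $j$-good implies $(j+1)$-good. Let $y_j$ be the probability of being $j$-good at some stage, with $y_{-1}=0$. At the next stage this probability is at least
$$1-(1-\theta)\mathrm e^{-\lambda y_h^2}\bigl(1+\lambda(y_h^2-y_{j-1}^2)\bigr)-\zeta,$$
which increases with $y_{j-1}$ and with $y_h\ge y_{j-1}$.

We claim that $y_j\ge x_j:=\min(x,(j+1)\zeta)$ at every stage. Note that $x_{-1}=0$ and $x_h=x$. Put
$$G(y)=1-(1-F(x))\bigl(1+\lambda(x^2-y^2)\bigr).$$
Then $G(x)=F(x)$ and $G'\le F'(x)<1$ on $[0,x]$, so $G(y)\ge y+2\zeta$ there. The next value of $y_j$ is at least $G(x_{j-1})-\zeta\ge x_j$, which proves the claim. Hence an edge is $h$-good with probability at least $x$.

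Suppose the root is unpinned, has at most $\Delta$ triangles, and has two triangles whose children are $h$-good. Following witnesses for (a)–(c) gives a subcomplex $Z\subseteq Y_0$ in which every unpinned edge has degree at least two. Case (c) occurs at most $h$ times in succession, so a thin walk in $Z$ has at most $2h+1$ edges.

If $Z\subseteq Y_i$ and an edge of $Z$ is thin in $Y_i$, then both its triangles lie in $Z$. A thin walk of $Y_i$ that meets $Z$ is therefore a thin walk of $Z$. So no edge of $Z$ is ever deleted, and the root survives all rounds with probability at least
$$\theta+(1-\theta)\,\mathbb P\bigl(\mathrm{Poisson}(\lambda x^2)\ge2\bigr)-\zeta .$$
As $x\uparrow q^+$, this tends to the probability of surviving all rounds of peeling. Lemma 5 completes the proof. ∎

### 9.3 A gap in the sizes of stopping sets

A *stopping set* of a complex is a set $S$ of edges such that no triangle has exactly one edge in $S$. Supports of cocycles are stopping sets, and so are unions of stopping sets.

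**Proposition 10 (Gap).** *Fix $\lambda,\Delta,L$ and $0<\theta<\theta'<1$. The following holds for all sufficiently small $\varepsilon>0$. Let $Y\subseteq X_p$ be a subcomplex with degrees at most $\Delta$, determined by the unweighted pair $(X_p,X_{\theta p})$. Then whp, if $Y$ has at most $\varepsilon^2N$ weak edges, it has no stopping set $S$ that avoids $X_{\theta'p}$ and satisfies $\varepsilon N\le|S|\le2\varepsilon N$.*

The proof is deferred to Appendix A.

### 9.4 Proof of Theorem 1(2)

Take the parameters of Lemma 8. Put $p_j=\sqrt{\lambda_j/n}$ and $s=\theta_0p_0=\theta_1p_1$. The symbols $m,\kappa,K_i,Y_i$ refer to the pair $(X_{p_0},X_s)$. Let $P_i'$ denote propagation in $(X_{p_1},X_s)$.

Choose constants in the following order.

1. Take $0<\delta<\min(\kappa/7,1-\theta_0)$. Put $\theta'=\theta_0+\delta$ and $s'=\theta'p_0$.
2. Take $\Delta,L$ from Lemma 9.
3. Take $\varepsilon$ from Proposition 10, so small that $\varepsilon N\le\delta m$ whp.
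4. Take $i$ so large that Lemmas 6 and 9 apply and $m/i\le\varepsilon^2N$ whp.

An edge is weak in at most one round. So some $Y_r$ with $i\le r<2i$ has at most $m/i$ weak edges. Let $Y$ be the first such complex.

Let $S^*$ be the union of all stopping sets of $Y$ that avoid $X_{s'}$ and have fewer than $\varepsilon N$ edges. Whp $|S^*|<\varepsilon N$. Otherwise, adding these sets one at a time would produce a stopping set forbidden by Proposition 10.

Let $U$ be the set of edges of $Y$ that lie in $P'_i$ and outside $S^*$. We count the edges of $K_i$ outside $U$. By Lemma 9, at most $\delta m$ lie outside $Y$. At most $\delta m$ lie in $S^*$. The complex $K_i$ is contained in its counterpart for $(X_{p_1},X_s)$, so by Lemma 6(2) at most $\delta m$ lie outside $P_i'$.

Whp $Z^1(X_{p_0},X_{s'})$ has codimension at most $2\delta m$ in $Z^1(X_{p_0},X_s)$. By Lemma 6(1), its restriction to $U$ has rank at least $(\kappa-6\delta)m\ge\delta m$, over every field.

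Now take any U-match decomposition of $D_{p'}$. At least $\delta m$ of the rows in the basis of $Z^1(X_{p_0},X_{s'})$ given by Lemma 3 are nonzero on $U$. Let $\varphi_e$ be one of them.

- *The edge $e$ is matched.* Otherwise $\varphi_e$ would restrict to an element of $Z^1(X_{p_1},X_s)$, and would vanish on $P_i'\supseteq U$.
- *The row is dense.* Its support in $Y$ is a stopping set that avoids $X_{s'}$ and is not contained in $S^*$. So it has at least $\varepsilon N$ edges.

Since $m=\Theta(N)$, the theorem follows. ∎

## 10 Complete filtrations

### 10.1 The discarded rows

*Proof of Theorem 2(1).* Every cocycle on the complete complex is a coboundary. By Lemma 3, the unmatched edges are the oldest edges of nonzero coboundaries. These are the edges that are oldest in some cut, that is, the edges of the minimum spanning tree $T$.

By properness, an unmatched row $\varphi_e$ vanishes on $T\setminus\{e\}$. It is therefore the signed indicator of the cut between the two components of $T\setminus\{e\}$. A pair of vertices contributes one nonzero entry for each edge on the path joining it in $T$. ∎

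### 10.2 Erdős–Rényi filtrations

We need to bound the total length of the bars. The required order is known over $\mathbb R$ [HK1]. The following auxiliary estimate supplies it over any field.

**Lemma 11.** *For all $n$ and $0<p\le1$, $\mathbb E\beta_1(X_p)\le15p^{-3}$.*

*Proof.* Let $X$ be the complex on the first $j$ vertices, and put $b_j=\mathbb E\beta_1(X)$. For a vertex set $U$, let $g(U)$ be the rank of $H_1(X[U])\to H_1(X)$. If $U$ is independent of $X$, then $\mathbb E\beta_0(X[U])\le1/p$, since the first vertex of each component has no earlier neighbor in $U$.

The next vertex cones off $X[U]$, where $U$ contains each vertex independently with probability $p$. By Mayer–Vietoris,
$$b_{j+1}\le b_j-\mathbb Eg(U)+1/p .$$

Partition the vertices of $X$ at random into $k=\lceil2/p\rceil$ classes $U_a$. Choose a spanning forest in each $X[U_a]$. For $a<b$, extend the two forests to a spanning forest of $X[U_a\cup U_b]$. Modulo cycles lying in these induced subcomplexes, every cycle lies in the union of the forests. The cycle rank of that union is at most the number of added edges. Thus
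$$\beta_1(X)\le\sum_{a<b}\Bigl(g(U_a\cup U_b)+\beta_0(X[U_a])+\beta_0(X[U_b])\Bigr).$$
Since $g$ is monotone, $2/k\le p$ and $\binom k2\le5/p^2$, we get $b_j\le5p^{-2}(\mathbb Eg(U)+2/p)$. Hence $b_{j+1}\le(1-p^2/5)b_j+3/p$, and the bound follows by induction. ∎

*Proof of Theorem 2(2).* Outside an event of exponentially small probability, $X_t$ has at most $n^2t$ edges for all $t\ge n^{-1/2}$. By Lemma 4, a critical row whose bar dies at time $t$ then has at most $n^2\max(t,n^{-1/2})$ nonzero entries. Summing over these bars, the pivot block has at most
$$\binom n2+n^2\Bigl(\sum_{e\text{ critical}}\bigl(n^{-1/2}+w(e)\bigr)+\int_{n^{-1/2}}^1\beta_1(X_t)\,dt\Bigr)$$
nonzero entries. An edge of weight $t$ is critical with probability $(1-t^2)^{n-2}$, so the sum has expectation $O(n)$. So does the integral, by Lemma 11. This gives the upper bound $O(n^3)$, and Theorem 1(2) gives the lower bound.

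The minimum spanning tree of the complete graph with independent uniform weights has expected diameter $\Theta(n^{1/3})$ [ABR]. Its expected Wiener index is therefore $O(n^{7/3})$. The claim about the discarded fraction follows from Theorems 2(1) and 1(2). ∎

### 10.3 Geometric filtrations

*Proof of Theorem 2(3).* Divide the space into cubical cells of side $h=\Theta((\log n/n)^{1/d})$ so that whp each cell contains between one and $O(\log n)$ points. An edge longer than $r_0=3\sqrt d\,h$ has a sample point within $\sqrt d\,h$ of its midpoint, so it is not critical. Hence there are $O(n\log n)$ critical edges.

All edges of the minimum spanning tree are critical, so they have length at most $r_0$. A positive fraction of the pairs of points are at distance $\Omega(1)$. The Wiener index is therefore $\Omega(n^2/h)$.

Choose one point in each cell, and join those in adjacent cells to form a grid. A closed walk of diameter at most $r$ bounds in $X_r$, since it lies in a clique. For $r=Ch$ with $C$ large, every cycle of $X_{r_0}$ is thus homologous in $X_r$ to a cycle of the grid, and all grid squares bound. So $H_1(X_{r_0})\to H_1(X_r)$ has rank at most $d$.

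All but $d$ of the matched critical rows therefore die by time $r$. By Lemma 4, each of those has $O(n\log n)$ nonzero entries. All other matched rows together have $O(n^2)$. ∎

## 11 Comparison with experiments

The following off-diagonal counts are from [HGZH, Table 2].

| data set | $\mathcal R^{-1}$ | pivot block | ratio |
|---|---|---|---|
| Erdős–Rényi, $n=100$ | 49,561 | 4,241 | 11.7 |
| Erdős–Rényi, $n=150$ | 154,897 | 17,245 | 9.0 |
| Flat 3-torus, $n=500$ | 2,486,139 | 1,211 | 2,053 |

Those filtrations were stopped before all edges had entered, and two sizes cannot test an asymptotic statement. The figures are nonetheless consistent with Theorem 2. The geometric ratio is large, while the Erdős–Rényi ratio has already begun to fall. For complete Erdős–Rényi filtrations it tends to one, whichever proper decomposition is used.

## 12 Conclusion

In degree one, discarding unmatched rows saves an amount fixed by the minimum spanning tree. On the geometric inputs considered here, that amount is most of the standard row operation matrix. On Erdős–Rényi input, the matched rows must become dense once $np^2$ exceeds two.

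Our lower bound counts nonzero entries. It does not apply to arbitrary data structures, and it leaves intact the saving that comes from not storing $\mathcal R$, $\mathcal C$ and $\mathcal C^{-1}$.

Two questions remain. For $\lambda<2$ we have proved only the bound $o(n^3)$, although the branching calculation in Lemma 7 suggests $O(n^{3/2})$. In higher degrees there is an analogous recursion, but we do not know how to extend Proposition 10.

## A Proof of Proposition 10

We show that a stopping set of the forbidden size contains many triangles that close up at vertices where the set is sparse. A first moment calculation then rules it out.

Throughout, $Y$ has at most $\varepsilon^2N$ weak edges. Positive constants $c,C$ depend only on $\lambda,\theta,\theta',\Delta,L$. Constants in $O(\cdot)$ may also depend on a parameter $\Lambda$ introduced below, but never on $\varepsilon$.

### A.1 Branching

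For a set $A$ of unpinned edges of $Y$, define three counts:

- $u(A)$ is the number of triangles of $Y$ with exactly one edge in $A$;
- $b(A)$ is the number of edges in $A$ of degree at least three;
- $\mathrm{wk}(A)$ is the number of weak edges in $A$.

Then
$$\sum_{e\in A}\deg_Ye\ \ge\ 2|A|+b(A)-2\,\mathrm{wk}(A),\tag{2}$$
$$|A|\ \le\ C\bigl(u(A)+b(A)+\mathrm{wk}(A)\bigr).\tag{3}$$
The first is immediate. For the second, start at any edge of $A$ and walk through thin edges of $A$ without backtracking. Within $L$ steps we meet an object counted on the right. Since degrees are bounded, each such object is met from boundedly many starting edges.

### A.2 Stars

Write $S_v$ for the set of edges of $S$ at the vertex $v$.

**Lemma 12.** *Whp, for every set $S$ of edges of $Y$ avoiding $X_{\theta'p}$ and every vertex set $W$,*
$$\sum_{v\in W}|S_v|\le C\sum_{v\in W}\bigl(u(S_v)+\mathrm{wk}(S_v)\bigr)+o(N).$$

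*Proof.* The link of $v$ in $Y$ is a graph of maximum degree at most $\Delta$, whose nodes are the edges at $v$. For a set $A$ of nodes, $u(A)$ is the size of its edge boundary. Split each $S_v$ into connected components $A$ in the link. Both $u$ and $\mathrm{wk}$ are additive over these components.

Condition on $(X_p,X_{\theta p})$, which fixes $Y$. Each unpinned edge lies in $X_{\theta'p}$ independently with probability $\vartheta=(\theta'-\theta)/(1-\theta)$.

A connected set of $a$ nodes containing a given node is determined by the positions of its boundary edges in a breadth-first search of at most $\Delta a$ link edges. Choose $\gamma>0$ with $\sum_{j\le\gamma a}\binom{\Delta a}{j}\le\mathrm e^{\vartheta a/2}$ for all $a$, and put $a_0=\log\log n$. There are four cases.

1. If $u(A)>\gamma|A|$, the required bound holds for $A$.
2. Consider connected sets with $u(A)\le\gamma|A|$ and $|A|\ge a_0$ that avoid $X_{\theta'p}$. The expected number of nodes they cover, over all links, is at most $2m\sum_{a\ge a_0}\mathrm e^{-\vartheta a/2}=o(N)$.
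3. Components with $|A|<a_0$ that contain a cycle have total size $o(N)$. Indeed, the expected number of $j$-cycles in all links of $X_p$ is at most $n^{j+1}p^{2j}=n\lambda^j$.
4. If $A$ induces a tree, its degree sum is $u(A)+2(|A|-1)$. Then (2) gives $b(A)\le u(A)+2\,\mathrm{wk}(A)$, and (3) gives the required bound. ∎

### A.3 Rare configurations

**Lemma 13.** *Fix $\Lambda$. Whp, for every vertex set $W$ with $|W|\le\Lambda\varepsilon n$, the complex $Y$ contains $O(\varepsilon^2N)$ configurations of the following kinds, where $v,v'\in W$ and $x,y,z\notin W$:*

- *(i) an edge $vv'$;*
- *(ii) triangles $xyv$ and $xyv'$ with $v\ne v'$;*
- *(iii) triangles $xyz$, $xyv$ and $yzv'$, where possibly $v=v'$.*

*Proof.* For fixed $W$, the expected numbers in $X_p$ are at most $|W|^2p$, $|W|^2n^2p^5$, and $|W|^2n^3p^7+|W|n^3p^6$. Their sum is at most some $\mu=\Theta(\varepsilon^2N)$.

The probability of finding $k$ edge-disjoint configurations is at most $\mu^k/k!$, by the first moment, as in [ET]. For $k=\lceil\mathrm e^2\mu\rceil$ this is at most $\mathrm e^{-k}$, which permits a union bound over all $W$. In $Y$, each configuration shares an edge with boundedly many others. So the total number is $O(k)$. ∎

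### A.4 Listing a stopping set

Let $S$ be a stopping set of the kind forbidden by Proposition 10, and let $|W|\le\Lambda\varepsilon n$. Define:

- $A$, the edges of $S$ with no endpoint in $W$;
- $B$, the edges of $A$ that span a triangle of $Y$ with a vertex of $W$;
- $\mathcal T$, the triangles of $Y$ that avoid $W$ and have an edge in $A$;
- $H$, the set consisting of $A$ and all edges of triangles in $\mathcal T$.

We list the edges of $H$ as follows. Begin with $B$, and with one *root* edge from each component of the incidence graph of $(H,\mathcal T)$ that misses $B$. Then repeat the first applicable step until all edges are listed.

- *Closing.* If a triangle of $\mathcal T$ has exactly two listed edges, list the third. The *apex* is the vertex common to those two edges, and the *parent* is the later listed of them.
- *Opening.* If a triangle of $\mathcal T$ has exactly one listed edge, list the other two. That edge is the *parent*.

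Among steps of the applicable kind, choose one whose parent is earliest in the list. A step that becomes available later has a newly listed parent. So the positions of the parents are nondecreasing along the closing steps, and also along the opening steps.

**Lemma 14.** *There is $c_*\in(0,1)$, independent of $\Lambda$, with the following property. For fixed $\Lambda$ and sufficiently small $\varepsilon$, whp every such listing has $O(\varepsilon^2N)$ roots and at least $2c_*\varepsilon N$ closing steps.*

*Proof.* *The set $A$ is large.* Consider a triangle $vxy$ counted by $u(S_v)$, with $v\in W$. Since $S$ is a stopping set, $xy\in S$. So either $xy\in A$ or the triangle has two vertices in $W$. By Lemma 13(i),
$$\sum_{v\in W}u(S_v)\le\Delta|A|+O(\varepsilon^2N).$$
Lemma 12 now gives $|S|\le C|A|+O(\varepsilon^2N)$. Hence $|A|\ge c\varepsilon N$ for small $\varepsilon$.

*There is an excess of triangles.* Each triangle of $\mathcal T$ has two or three edges in $A$. Let $t_2,t_3$ count the two kinds, so that $|H|\le|A|+t_2$. Every other triangle meeting $A$ has a vertex in $W$ and exactly one edge in $A$. By Lemma 13(ii), $u(A)\le|B|+O(\varepsilon^2N)$. The degree sum in (2) equals $u(A)+2t_2+3t_3$. Therefore, by (2) and (3),
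$$\begin{aligned}
2|\mathcal T|-|H|+|B|&\ge t_2+2t_3-|A|+|B|\\
&\ge\tfrac12\bigl(b(A)-u(A)\bigr)-\mathrm{wk}(A)+|B|\\
&\ge\tfrac12\bigl(b(A)+u(A)\bigr)-O(\varepsilon^2N)\ \ge\ c\varepsilon N .
\end{aligned}\tag{4}$$

*There are few roots.* Consider a component that misses $B$ and has no weak edge. Each of its edges in $A$ lies in at least two triangles of $\mathcal T$, and each of its triangles has at least two edges in $A$. So it contains a cycle of the incidence graph. By Lemma 5, only $o(N)$ edges lie on such cycles of length at most $2/\varepsilon$. At most $\varepsilon|H|$ components have more than $1/\varepsilon$ edges. Hence the number $r$ of roots is $O(\varepsilon^2N)$.

*There are many closing steps.* Let $k$ and $k'$ count the closing and opening steps. Then $|H|=|B|+r+k+2k'$.

A triangle whose edges are all listed initially has its three edges in $B$. By Lemma 13(iii), there are $O(\varepsilon^2N)$ of these. A closing step completes at most $\Delta$ triangles. An opening step completes exactly one, since any other would already have had two listed edges. Thus $|\mathcal T|\le k'+\Delta k+O(\varepsilon^2N)$, and
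$$2|\mathcal T|-|H|+|B|\le2\Delta k+O(\varepsilon^2N).$$
Comparison with (4) proves the lemma. ∎

### A.5 Counting the listings

Let $\Gamma$ be the graph formed by $S$ and the edges of all triangles of $Y$ that meet $S$. It contains $H$ and has at most $m_0=(2+\Delta)\varepsilon N$ edges. Put $J=\lceil2\Delta(2+\Delta)/c_*\rceil$.

Below we choose constants $1=\eta_0>\dots>\eta_J>0$ that do not depend on $\varepsilon$. Let $W_j$ be the set of vertices whose degree in $\Gamma$ exceeds $\eta_j\sqrt n$. Then $|W_j|\le2m_0/(\eta_j\sqrt n)$, so Lemma 14 applies to each $W_j$ with $\Lambda=2(2+\Delta)/\eta_J$.

For some $j<J$, the vertices of $W_{j+1}\setminus W_j$ have total degree at most $2m_0/J$ in $\Gamma$. Take $W=W_j$. At most $2\Delta m_0/J\le c_*\varepsilon N$ closing steps have their apex in $W_{j+1}\setminus W_j$. So at least $c_*\varepsilon N$ closing steps are *light*, meaning that their apex lies on at most $\eta_{j+1}\sqrt n$ listed edges.

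Whp all vertices of $X_p$ have at most $2np$ neighbors, and we count only listings consistent with this. Fix $j$ and $W$, and condition on the edges of $X_p$ that meet $W$. All listed edges avoid $W$, so they are present independently with probability $p$. We bound the expected number of listings by giving each listed edge weight $p$.

1. *The set $B$.* At most $2|W|n^2p^2$ pairs have a common neighbor in $W$. Their subsets have total weight at most
$$\exp\bigl(2|W|n^2p^3\bigr)\le\exp\bigl(4\lambda^{3/2}m_0/\eta_j\bigr).$$
2. *The roots.* Sets of $O(\varepsilon^2N)$ pairs have total weight $\exp(O(\varepsilon^2\log(1/\varepsilon))N)$. This is at most $\mathrm e^{\varepsilon N}$ for small $\varepsilon$. We list the initial edges in lexicographic order.
3. *Types and parents.* Each step is opening, light closing, or other closing. There are at most $4^{m_0}$ sequences of types. Each of the two nondecreasing sequences of parents has at most $4^{m_0}$ possible values.
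4. *The steps.* Given its parent, an opening step has total weight at most $np^2=\lambda$. A closing step is specified by its apex and another listed edge there, so it has total weight at most $2\cdot2np\cdot p=4\lambda$. A light closing step has total weight at most $2\eta_{j+1}\sqrt n\,p=2\sqrt\lambda\,\eta_{j+1}$.

The expected number of listings with at least $c_*\varepsilon N$ light steps is therefore at most
$$\exp\bigl(C_1\varepsilon N/\eta_j\bigr)\,\eta_{j+1}^{\,c_*\varepsilon N},$$
where $C_1$ depends only on $\lambda$ and $\Delta$. Define
$$\eta_{j+1}=\exp\Bigl(-\frac{C_1+1}{c_*\eta_j}\Bigr).$$
This fixes $\Lambda$, and we then take $\varepsilon$ sufficiently small. The expectation is at most $\mathrm e^{-\varepsilon N}$. There are at most $J2^n$ choices of $j$ and $W$, and $N=n^{3/2}$. So whp no such listing exists, and hence no such $S$ exists. ∎
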